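\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\cV}{\mathcal{V}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bbe}{\mathbf{e}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\fw}{f^{\mathrm{WC}}}

\title{\textbf{On the Submodularity of Robust Maximum Capture Facility Location:
A Counterexample and a Correction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the robust maximum capture problem, in which customers follow a generalized
extreme value (GEV) model with utilities in convex uncertainty sets. The main theorem of
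Dam, Ta and Mai states that the worst-case captured demand is submodular. We show that
this statement is false, already for one customer zone, two locations and the multinomial
logit (MNL) model. We then give a short proof of a corrected statement: submodularity
holds for all GEV models if and only if each uncertainty set has a least element. For
arbitrary compact convex sets, we prove a relaxed submodular inequality in terms of a
parameter $\delta$ that vanishes exactly in that case. It gives the greedy heuristic a
ratio of at least $(1-1/e)^2e^{-\delta}$, and of $1-1/e$ when $\delta=0$. The factor
$e^{-\delta}$ is unavoidable for this heuristic, and the unrestricted problem has no
constant-factor approximation unless $\mathsf{P}=\mathsf{NP}$.
\end{abstract}

\noindent\textbf{Keywords:} maximum capture, random utility maximization, robust
optimization, submodularity, greedy heuristic

\section{Introduction}

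A firm entering a competitive market has to decide where to open its facilities. In the
maximum capture problem (MCP), it picks at most $C$ locations so as to attract the largest
expected demand from customers who follow a random utility maximization (RUM) model. When
the utilities are known, this demand is monotonic and submodular, so the greedy heuristic
achieves a fraction $1-1/e$ of the optimum \citep{NWF}.

\citet{DTM}, hereafter DTM, let an adversary choose the utilities of each customer zone
from a convex set. Their main result (DTM, Theorem~2) states that the worst-case demand
remains submodular under every GEV model, and their Corollary~1 deduces the ratio $1-1/e$.
Our aim was to find a simpler proof of this theorem. \emph{It cannot be proved at full
strength, because both the theorem and the corollary are false.} The adversary may be able
to make either of two locations unattractive, but not both at once. The two locations then
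insure each other, and the pair can be worth more than the sum of its parts.

\medskip\noindent\textbf{Our contributions:}
We give a counterexample and locate the faulty step in the original argument
(Theorem~\ref{thm:false}). We characterize the uncertainty sets for which the claim holds
under all GEV models (Theorem~\ref{thm:char}). The proof takes two paragraphs and uses no
envelope theorem or Lagrange multipliers. For all GEV models and all compact convex sets,
we prove an inequality that can take the place of submodularity
(Theorem~\ref{thm:relaxed}). From it we determine the worst-case ratio of the greedy
heuristic up to an absolute constant. We also show that no other polynomial-time algorithm
can restore the claimed ratio unless $\mathsf{P}=\mathsf{NP}$.

\medskip\noindent\textbf{Literature review:}
For the deterministic MCP, submodularity is established by \citet{BH} under MNL and by
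\citet{DTM22} under GEV. \citet{LF} obtain it for any RUM model by writing the demand as a
coverage function, and they note that it also follows from \citet{BJ}. DTM (Proposition~4)
observe that rectangular uncertainty sets reduce the robust problem to a deterministic
one. The sufficiency part of Theorem~\ref{thm:char} is that observation combined with a
condensed form of the argument of \citet{DTM22}. We are not aware of an earlier
counterexample, or of an earlier proof of the necessity part.

In robust submodular optimization, it is well known that a minimum of submodular functions
need not be submodular. \citet{Krause} prove inapproximability for finitely many scenarios
by a reduction from hitting set, and we adapt their idea to convex sets of utilities.
\citet{Chen} obtain guarantees that depend on the width of the uncertainty by running the
greedy heuristic on extreme parameter values. DTM run it on the worst-case objective
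itself. This calls for a separate analysis, since being within a constant factor of a
submodular function does not ensure a constant greedy ratio \citep{HS}. Our greedy
recursion is that of \citet{NWF}, and under MNL it is the submodularity-ratio argument of
\citet{DK}.

\medskip\noindent\textbf{Paper outline:}
Section~\ref{sec:bg} recalls the model. Section~\ref{sec:main} contains the counterexample
and the corrected theorems, Section~\ref{sec:alg} draws the algorithmic consequences, and
Section~\ref{sec:concl} concludes. The two negative results of Section~\ref{sec:alg} are
proved in the appendix.

\medskip\noindent\textbf{Notation:}
Vectors are in boldface and are compared coordinatewise. We write $[m]=\{1,\ldots,m\}$,
$S+j=S\cup\{j\}$, and $\bbe^j$ for the $j$-th unit vector. Results of DTM are numbered as
in the arXiv version.

\section{Background: Robust MCP under RUM}\label{sec:bg}

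\subsection{The GEV Family}

A GEV model is specified by a choice probability generating function (CPGF)
$G:\bbR^m_+\to\bbR_+$. This function is continuous, is homogeneous of degree one, and
tends to infinity with each coordinate. On the open orthant, its partial derivatives in
$k$ distinct variables are continuous, positive for $k=1$, non-negative for odd $k$, and
non-positive for even $k$.\footnote{DTM write a strict sign for every odd $k$. Read
literally, this would exclude MNL for $m\ge3$, although they treat MNL as a member of the
family. For $m=2$, as in Theorem~\ref{thm:false}, the two conventions agree.} The MNL
model is $G(\bY)=\sum_jY_j$.

\begin{remark}[Increments of a CPGF]\label{rem:incr}
For $t>0$, the increment $G(\bY+t\bbe^j)-G(\bY)$ is non-increasing in each $Y_k$ with
$k\ne j$, and it is positive.
\end{remark}

For the first claim, integrate $\partial^2G/\partial Y_j\partial Y_k\le0$ over a rectangle
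and pass to the boundary by continuity. For the second, the first claim lets us assume
$Y_k>0$ for all $k\neq j$, and then $\partial G/\partial Y_j>0$ applies.

The next classical fact is used only for Theorem~\ref{thm:relaxed}.

\begin{remark}[Spectral representation]\label{rem:spec}
For every CPGF $G$, there are bounded random variables $Z_1,\ldots,Z_m\ge0$ such that
$G(\bY)=\bbE[\max_jY_jZ_j]$ for all $\bY\in\bbR^m_+$.
\end{remark}

Indeed, $\exp(-G(1/y_1,\ldots,1/y_m))$ is a distribution function on $(0,\infty)^m$
\citep{McF}. By homogeneity it is max-stable with Fr\'echet margins of index one. Every
such distribution function has the form
$\exp(-\int\max_j(z_j/y_j)\,\mu(d\mathbf{z}))$, where $\mu$ is a finite measure on a
compact subset of $\bbR^m_+$ (\citealp{dHR}; \citealp[Proposition~5.11]{Res}). Normalizing
$\mu$, and absorbing its mass into $\mathbf{z}$, gives the stated form.

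\subsection{The Robust MCP}

Each zone $i$ in a finite set $I$ has a demand $q_i>0$, a CPGF $G^i$, and a nonempty
compact convex set $\cV_i\subset\bbR^m$ of utility vectors. For $S\subseteq[m]$, let
$G^i(\bv|S)$ be the value of $G^i$ at the vector with entries $e^{v_j}$ for $j\in S$ and
$0$ elsewhere. With the competitor's total utility normalized to one, the robust MCP of
DTM is
\begin{equation}\label{eq:rmcp}\tag{\sf RMCP}
\max_{|S|\le C}\Big\{\fw(S)=\sum_{i\in I}q_i\,h(\phi^i(S))\Big\},\qquad
\phi^i(S)=\min_{\bv\in\cV_i}G^i(\bv|S),\qquad h(t)=\frac{t}{1+t},
\end{equation}
where $1\le C\le m$. Note that $\fw(\emptyset)=0$. Put $\Delta_j(S)=\fw(S+j)-\fw(S)$.
Submodularity means that $\Delta_j(A)\ge\Delta_j(B)$ whenever $A\subseteq B$ and
$j\notin B$.

For $a,t\ge0$, let $h_a(t)=h(a+t)-h(a)$. Since $h$ is concave, $h_a(t)$ is non-increasing
in $a$. As a function of $t$, it is increasing, concave and zero at the origin. Hence, for
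non-negative arguments,
\begin{equation}\label{eq:h}
\sum_jh_a(t_j)\ge h_a\Big(\sum_jt_j\Big),\qquad
h_a(\lambda t)\ge\lambda h_a(t)\quad(0\le\lambda\le1).
\end{equation}

\section{Submodularity of the Robust MCP}\label{sec:main}

We first disprove the original claim. We then establish what holds for general GEV models,
and sharpen it for MNL.

\subsection{A Counterexample}

\begin{theorem}[Robustness Can Destroy the Submodularity]\label{thm:false}
There is an MNL instance of \eqref{eq:rmcp} with one zone, two locations and a line
segment as uncertainty set for which $\fw$ is not submodular.
\end{theorem}

\begin{proof}
Take $q=1$, $G(\bY)=Y_1+Y_2$ and $\cV=\{(t,-t):|t|\le\ln3\}$. Then
\[
\phi(\{1\})=\phi(\{2\})=\tfrac13,\qquad
\phi(\{1,2\})=\min_{|t|\le\ln 3}(e^t+e^{-t})=2 .
\]
Thus $\fw(\{1\})=\fw(\{2\})=\frac14$ and $\fw(\{1,2\})=\frac23$, so
$\Delta_2(\emptyset)=\frac14<\frac5{12}=\Delta_2(\{1\})$.
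\end{proof}

The set $\cV$ is bounded and is defined by four linear inequalities, so all the
assumptions of DTM are met. The error lies in the second identity of their Lemma~1. It
asserts that the second derivatives of the relaxation
$\phi(\bx)=\min_{\bv\in\cV}G(x_1e^{v_1},\ldots,x_me^{v_m})$ can be computed with the
minimizer held fixed. Under MNL they would then all vanish. In our example, however,
\[
\phi(\bx)=2\sqrt{x_1x_2}\quad\text{and}\quad
\frac{\partial^2\phi}{\partial x_1\partial x_2}=\frac1{2\sqrt{x_1x_2}}>0
\qquad\text{for }x_1,x_2>0,\ \tfrac19<\tfrac{x_2}{x_1}<9 .
\]
The proof of that lemma drops the chain-rule terms
$(\partial^2\mathcal L/\partial x_j\partial v_r)(\partial v_r/\partial x_k)$ because the
Lagrangian satisfies $\partial\mathcal L/\partial v_r=0$. This equation holds only along
the path of optimal solutions, so it does not make the partial derivative in $x_j$ vanish.
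Under MNL, for instance, $\partial^2\mathcal L/\partial x_j\partial v_j=e^{v_j}$.

\subsection{Robust MCP under GEV Models}

The monotonicity claim (DTM, Theorem~1) is correct. If $j\notin S$ and $\bv$ attains
$\phi^i(S+j)$, then Remark~\ref{rem:incr} gives
\begin{equation}\label{eq:mono}
\phi^i(S+j)=G^i(\bv|S+j)>G^i(\bv|S)\ge\phi^i(S).
\end{equation}

For submodularity, define $\bl^i$ by $\ell^i_j=\min_{\bv\in\cV_i}v_j$. The set $\cV_i$ has
a \emph{least element} if $\bl^i\in\cV_i$, that is, if one scenario is the worst for all
locations at once.

\begin{theorem}[When Robustness Preserves the Submodularity]\label{thm:char}
For given demands $q_i$ and uncertainty sets $\cV_i$, the following are equivalent.
\begin{itemize}
\item[(i)] Every $\cV_i$ has a least element.
\item[(ii)] $\fw$ is submodular for every choice of CPGFs $G^i$.
\item[(iii)] $\fw$ is submodular under MNL for every total utility $U>0$ of the
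competitor, that is, for the CPGFs $G^i(\bY)=\sum_jY_j/U$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (i). Since $G^i$ is increasing, $\phi^i(S)=G^i(\bl^i|S)$ for every $S$. Fix a zone
$i$, sets $A\subseteq B$ and $j\notin B$. Put $a=\phi^i(A)$, $b=\phi^i(B)$,
$s=\phi^i(A+j)-a$ and $t=\phi^i(B+j)-b$. Remark~\ref{rem:incr} gives $a\le b$ and
$s\ge t\ge0$, so $h_a(s)\ge h_a(t)\ge h_b(t)$. Multiplying by $q_i$ and summing over the
zones gives (ii). Clearly (ii) implies (iii).

Now suppose that (i) fails. For every zone,
$\min_{\bv\in\cV_i}\sum_je^{v_j}\ge\sum_je^{\ell^i_j}$, and the inequality is strict when
$\bl^i\notin\cV_i$. Since $Uh(t/U)\to t$, the objective in (iii) satisfies
\[
\lim_{U\to\infty}U\Big(\fw([m])-\sum_{j\in[m]}\fw(\{j\})\Big)
=\sum_{i\in I}q_i\Big(\min_{\bv\in\cV_i}\sum_je^{v_j}-\sum_je^{\ell^i_j}\Big)>0 .
\]
A submodular function that vanishes at $\emptyset$ has $\fw([m])\le\sum_j\fw(\{j\})$.
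Hence submodularity fails for all large $U$, and so does (iii).
\end{proof}

Introducing $U$ amounts to subtracting $\ln U$ from all utilities. For $m\ge2$, therefore,
every Euclidean ball of positive radius has a translate that is a counterexample under
MNL. The theorem does not exclude submodularity without a least element for a particular
model and a particular $U$.

To cover arbitrary sets, we measure how far they are from satisfying (i). Call
$\bv\in\cV_i$ \emph{minimal} if no other point of $\cV_i$ lies below it. Each
$\bv\in\cV_i$ lies above a minimal point: minimize the coordinate sum over the compact set
$\{\bv'\in\cV_i:\bv'\le\bv\}$. Consequently, each $\phi^i(S)$ is attained at a minimal
point. Define the \emph{spread}
\[
\delta=\sup\{v_j-\ell^i_j:\ i\in I,\ j\in[m],\ \bv\text{ minimal in }\cV_i\}.
\]
It is at most the largest maximum-norm diameter of the sets $\cV_i$, and it is zero
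exactly when (i) holds. Finally, let
\[
\kappa=\max_{0\le t\le\delta}te^{-t}\le\frac1e,\qquad\gamma=(1-\kappa)e^{-\delta}.
\]

\begin{theorem}[Robustness Preserves a Relaxed Submodularity]\label{thm:relaxed}
For any GEV models, any nonempty compact convex uncertainty sets, and all
$S,T\subseteq[m]$,
\begin{equation}\label{eq:relaxed}
\fw(S)+\sum_{j\in T}\Delta_j(S)\ \ge\ \gamma\,\fw(T).
\end{equation}
\end{theorem}

When $\delta=0$, we have $\gamma=1$. Taking $T=S+j+k$ with distinct $j,k\notin S$ then
gives $\Delta_j(S)\ge\Delta_j(S+k)$, which is submodularity. The main step is the
corresponding inequality for one zone, whose index we omit.

\begin{lemma}[Marginal gains in one zone]\label{lem:zone}
Let $g_j=\phi(S+j)-\phi(S)$. Then $\phi(S)+\sum_{j\in T}g_j\ge\gamma\,\phi(T)$.
\end{lemma}

\begin{proof}
We may assume $T\neq\emptyset$. Choose minimal points $\bv^0$ and $\bv^j$ attaining
$\phi(S)$ and $\phi(S+j)$, respectively. With the variables of Remark~\ref{rem:spec}, put
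\[
M=\max_{k\in S}e^{v^0_k}Z_k,\qquad N_j=\max_{k\in S+j}e^{v^j_k}Z_k,\qquad
D_j=\max\{v^j_k-v^0_k:\ k\in S,\ e^{v^0_k}Z_k=M\},
\]
where $M=D_j=0$ if $S=\emptyset$. Then $\bbE M=\phi(S)$, $\bbE N_j=\phi(S+j)$, and
\begin{equation}\label{eq:pointwise}
D_j\le\delta,\qquad N_j\ge Me^{D_j},\qquad N_j\ge e^{\ell_j}Z_j .
\end{equation}
Since $\cV$ is convex, the function $t\mapsto G(\bv^0+t(\bv^j-\bv^0)|S)$ on $[0,1]$ is
minimized at $t=0$. Its right derivative there is $\bbE[MD_j]$. Indeed, the right
derivative of a finite maximum is the largest derivative among the terms attaining it, and
bounded convergence applies. Thus $\bbE[MD_j]\ge0$, and the variable $R_j=N_j-M-MD_j$
satisfies $\bbE R_j\le g_j$.

By \eqref{eq:pointwise}, we have $R_j\ge M(e^{D_j}-1-D_j)\ge0$ and
$MD_j\le\kappa Me^{D_j}\le\kappa N_j$. Therefore, pointwise,
\[
M+\sum_{j\in T}R_j\ \ge\ \max_{j\in T}(M+R_j)\ =\ \max_{j\in T}(N_j-MD_j)
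\ \ge\ (1-\kappa)\max_{j\in T}e^{\ell_j}Z_j .
\]
Taking expectations gives $\phi(S)+\sum_{j\in T}g_j\ge(1-\kappa)G(\bl|T)$. Finally,
monotonicity and homogeneity give $\phi(T)\le G(\bv^0|T)\le e^{\delta}G(\bl|T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relaxed}]
Fix a zone and put $a=\phi(S)$. The gains $g_j$ are non-negative by \eqref{eq:mono}. By
\eqref{eq:h}, Lemma~\ref{lem:zone} and $h=h_0$,
\[
h(a)+\sum_{j\in T}h_a(g_j)\ \ge\ h\Big(a+\sum_{j\in T}g_j\Big)\ \ge\ h(\gamma\phi(T))
\ \ge\ \gamma\,h(\phi(T)).
\]
Multiply by the demand of the zone and sum over the zones.
\end{proof}

\subsection{Robust MCP under MNL}

When the CPGF is linear, a direct argument gives a stronger bound.

\begin{proposition}[Marginal gains under MNL]\label{prp:mnl}
Under MNL, for all $S,T\subseteq[m]$,
\[
\sum_{j\in T}\Delta_j(S)\ge e^{-\delta}\big(\fw(T)-\fw(S)\big).
\]
\end{proposition}

\begin{proof}
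Fix a zone, and keep the notation $a$, $g_j$ and $\bv^0$. A minimum of a sum is at least
the sum of the minima, so $g_j\ge e^{\ell_j}$ for $j\notin S$. Hence
\[
\phi(T)\le G(\bv^0|S\cup T)=a+\sum_{j\in T\setminus S}e^{v^0_j}
\le a+e^\delta\sum_{j\in T}g_j .
\]
By \eqref{eq:h},
$\sum_{j\in T}h_a(g_j)\ge e^{-\delta}h_a(e^\delta\sum_{j\in T}g_j)
\ge e^{-\delta}(h(\phi(T))-h(a))$. Take the weighted sum over the zones.
\end{proof}

\section{Robust Algorithms}\label{sec:alg}

\subsection{Guarantees for the Greedy Heuristic}

The greedy heuristic starts from $S_0=\emptyset$. For $t=0,\ldots,C-1$, it sets
$S_{t+1}=S_t+j$ with $j$ maximizing $\Delta_j(S_t)$. Let $f^*$ be the optimal value of
\eqref{eq:rmcp}. The following replaces Corollary~1 of DTM.

\begin{corollary}[Corrected greedy guarantee]\label{cor:greedy}
Under any GEV models,
\[
\fw(S_C)\ge(1-1/e)\,\gamma f^*\ge(1-1/e)^2e^{-\delta}f^* .
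\]
Under MNL, $\fw(S_C)\ge\big(1-\exp(-e^{-\delta})\big)f^*$.
\end{corollary}

\begin{proof}
Let $T$ be optimal. The gain at step $t$ is at least $\frac1C\sum_{j\in T}\Delta_j(S_t)$,
so \eqref{eq:relaxed} gives
\[
\gamma f^*-\fw(S_{t+1})\le(1-1/C)\big(\gamma f^*-\fw(S_t)\big).
\]
Under MNL, Proposition~\ref{prp:mnl} likewise gives
$f^*-\fw(S_{t+1})\le(1-e^{-\delta}/C)(f^*-\fw(S_t))$. Iterate $C$ times and use
$(1-x/C)^C\le e^{-x}$ for $0\le x\le1$.
\end{proof}

The bounds extend to the local search of DTM, which starts from $S_C$ and accepts only
improvements. One can also follow \citet{Chen} and run the heuristic on the deterministic
objective $\underline f$ with utilities $\bl^i$. This objective is monotonic and
submodular, and $\underline f\le\fw\le e^\delta\underline f$, so that approach achieves
the ratio $(1-1/e)e^{-\delta}$ under any GEV models.

\subsection{Limits of Approximation}

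The exponential loss in Corollary~\ref{cor:greedy} is necessary.

\begin{proposition}[Bad instances for the greedy heuristic]\label{prp:tight}
For every $\delta>0$ and $r>e^{-\delta}$, there is a one-zone MNL instance of spread
$\delta$ with $\fw(S_C)<rf^*$.
\end{proposition}

In particular, the ratio $1-1/e$ fails for every $\delta>\ln\frac e{e-1}\approx0.459$, and
our MNL bound is asymptotically exact as $\delta\to\infty$. When the spread is
unrestricted, a different algorithm does not help.

\begin{proposition}[Inapproximability]\label{prp:hard}
Let $0<\alpha\le1$ be fixed. Unless $\mathsf{P}=\mathsf{NP}$, no polynomial-time algorithm
always returns a feasible $S$ with $\fw(S)\ge\alpha f^*$. This holds even for one zone
under MNL, with an uncertainty set given as the convex hull of a list of integer vectors.
\end{proposition}

\section{Conclusion}\label{sec:concl}

The worst-case objective of the robust MCP is monotonic, but it is not submodular in
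general. It is submodular for all GEV models precisely when every uncertainty set has a
least element. For other compact convex sets, inequality \eqref{eq:relaxed} takes the
place of submodularity, and the worst-case greedy ratio lies between
$(1-1/e)^2e^{-\delta}$ and $e^{-\delta}$. We have not determined its exact value. The
concavity result of DTM under MNL and their outer-approximation method do not rely on
submodularity, so the counterexample does not affect them.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prp:tight}}

\begin{proof}
Let $q=1$, $C\ge2$, $m=2C$, $b\in\bbR$ and $\epsilon>0$. Let $\cV$ consist of the vectors
with
\[
v_j=b+\delta(1-\eta_j)\quad(j\le C),\qquad v_j=b+\epsilon\quad(j>C),
\]
where $\eta_1,\ldots,\eta_C\ge0$ sum to one. All points of $\cV$ have the same coordinate
sum, so all are minimal and the spread is $\delta$.

As long as $S$ is disjoint from $[C]$, adding a location $j\le C$ raises $\phi$ by $e^b$,
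whereas adding a new location $j>C$ raises it by $e^{b+\epsilon}$. The greedy heuristic
therefore returns $S_C=\{C+1,\ldots,2C\}$, with $\phi(S_C)=Ce^{b+\epsilon}$. By the
arithmetic-geometric mean inequality, $\phi([C])=Ce^{b+\delta-\delta/C}$. Thus
\[
\frac{\fw(S_C)}{f^*}\le\frac{h(Ce^{b+\epsilon})}{h(Ce^{b+\delta-\delta/C})}
\longrightarrow e^{-\delta+\epsilon+\delta/C}\qquad\text{as }b\to-\infty .
\]
Choose $\epsilon$ and $C$ so that the limit is below $r$, and then take $b$ sufficiently
negative.
\end{proof}

\subsection{Proof of Proposition~\ref{prp:hard}}

\begin{proof}
We reduce from the $\mathsf{NP}$-complete problem of deciding whether a graph on $[m]$
with at least one edge has a vertex cover of size at most $C$. Put $q=1$ and
$K=2C\lceil1/\alpha\rceil$. For each edge $E$, define $\bv^E$ by $v^E_j=K(C-1)$ if
$j\in E$ and $v^E_j=-K$ otherwise. Let $\cV$ be the convex hull of these vectors, and
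consider any $S$ with $|S|\le C$.

If $S$ is a vertex cover, then $\sum_{j\in S}v^E_j=K(C|S\cap E|-|S|)\ge0$ for every edge
$E$. By linearity, $\sum_{j\in S}v_j\ge0$ throughout $\cV$. Each $\bv\in\cV$ therefore has
$v_j\ge0$ for some $j\in S$, which gives $\phi(S)\ge1$ and $\fw(S)\ge\frac12$.

If $S$ misses an edge $E$, then
$\fw(S)\le\phi(S)\le G(\bv^E|S)\le Ce^{-K}<C/K\le\alpha/2$.

Hence, whenever a vertex cover of size at most $C$ exists, every $\alpha$-approximate
solution is such a cover. Checking the output of the algorithm thus decides the vertex
cover problem.
\end{proof}

\end{document}
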